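# The value of training in distributed multiclass classification: exact limits and a computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hyperplanes are needed to give distinct binary codewords to $K$ independent Gaussian class centers in $\mathbb R^d$ when the hyperplanes are trained on the centers, and how many are needed when the training must be efficient. For $\log K\ll d\le K^{1-\beta}$, the minimum is with high probability
$$\Big\lceil \log_2\frac{K^2}{2dL\ln L}+o(1)\Big\rceil,\qquad L=\log_2(K^2/d).$$
We give a polynomial-time algorithm, in which each agent solves one convex program, that exceeds this minimum by $\log_2\ln\ln K+O(1)$. For $d\ge\ln^2K$, this excess is asymptotically the smallest possible for stable algorithms that output orthogonal hyperplanes.

## 1 Introduction

A $K$-class classifier can be assembled from $N$ agents, each reporting the side of a hyperplane on which the input lies. The least that such a system must do is give distinct codewords to the class centers. Papageorgiou, Nomula, Ganesh, Jaggi and Parag [1] studied this task for independent Gaussian centers. They showed that, for $d\gg\log K$, about $2\log_2K$ random hyperplanes are necessary and sufficient.

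They also introduced the least number $N^*_{K,d}$ of affine hyperplanes that suffice when the centers are known. In high dimensions their lower bound on it is the counting bound $\lceil\log_2K\rceil$, which leaves room for training to halve the number of agents. We ask how many agents training actually saves, and how many an efficient algorithm can save.

**Separating points by hyperplanes.** For uniform points in a cube of fixed dimension, Har-Peled and Jones [2] showed that the minimum is $K^{2/(d+1)}$ up to logarithmic factors. They identify colliding pairs as the obstruction, and they repair a fixed arrangement with extra hyperplanes, as does the last step of our algorithm. For arbitrary binary vectors, Melkman et al. [3] obtain distinct codewords from $O(\sqrt d\log K)$ threshold units. To our knowledge, even the leading constant of $N^*_{K,d}$ was not known in our regime.

**Output codes and perceptrons.** If the codewords are drawn at random in advance, each agent faces a perceptron storage problem, and $d$ must be about $K/2$ or more [1]. Here the codebook is free. Our algorithm builds a ternary output code, in the sense of Allwein, Schapire and Singer [4], from the data. We analyse the resulting perceptrons with Gordon's inequality [5], following Stojnic [6].

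**Further connections and comments.** Our hardness result uses the overlap gap method of Gamarnik and Sudan [7], which was applied to binary perceptrons in [8]. We borrow the ladder construction of Wein [9] and Bresler and Huang [10], and a positive-correlation argument of Huang and Sellke [11]. Our existence proof uses a permanent inequality of Han and Niles-Weed [12].

### 1.1 Outline of contributions

A fixed system of $N$ orthogonal hyperplanes through the origin produces about $K^2/2^{N+1}$ colliding pairs. All our results are governed by the number of such pairs per trainable weight,
$$\alpha=\frac{K^2}{2^{N+1}dN}.$$

Section 2 shows that separating hyperplanes exist up to a sharp threshold at $\alpha=\ln N$. This confines $N^*_{K,d}$ to two consecutive values, and usually to one. In particular, $N^*_{K,d}=(2-s+o(1))\log_2K$ when $d=K^{s+o(1)}$ with $0\le s<1$. Random hyperplanes are therefore optimal to first order whenever $\log K\ll d=K^{o(1)}$.

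Section 3 gives an efficient algorithm that works up to a constant value of $\alpha$. It then shows that stable algorithms with orthogonal outputs fail once $\alpha\ge100\ln\ln N$, far below the existence threshold.

## 2 Optimally trained hyperplanes

### 2.1 Model description

Let $x_1,\dots,x_K$ be i.i.d. $\mathcal N(0,I_d)$. Given $N$ affine hyperplanes, the codeword of a point lists its $N$ sides. Two centers *collide* if their codewords agree, and the hyperplanes *separate* the centers if no two collide.

A *frame* is a matrix $W\in\mathbb R^{N\times d}$ with orthonormal rows. It defines the codeword $\operatorname{sign}(Wx)$, which is uniform on $\{\pm1\}^N$ for Gaussian $x$.

**Question 1.** *What is the least number $N^*_{K,d}$ of affine hyperplanes that separate the centers?*

Throughout, $\beta\in(0,1)$ is fixed and $K\to\infty$, with
$$d/\ln K\to\infty,\qquad d\le K^{1-\beta}.$$
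"With high probability" (w.h.p.) means with probability tending to one, and inequalities are asserted for large $K$. We write
$$M=2^N,\qquad \lambda=\frac{K^2}{2M}=\alpha dN,\qquad t=\frac KM .$$
All our thresholds lie in the range $1/N\le\alpha\le N$, which we assume. It implies
$$\log_2K\le N\le2\log_2K,\qquad t\le K^{-\beta/2}\le e^{-\beta N/6}.\tag{1}$$
The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\bar\Phi$ is the Gaussian tail. By log-concavity, $\bar\Phi(v)\le\frac12e^{-\sqrt{2/\pi}\,v}$ for $v\ge0$.

We also need to compare frames. Let $\sigma_1(W,W')\ge\dots\ge\sigma_N(W,W')$ be the singular values of $W(I-W'^\top W')$. These are the sines of the principal angles between the two row spaces, so they are symmetric in $W$ and $W'$. Weyl's inequality gives
$$\sigma_{i+j-1}(W,W'')\le\sigma_i(W,W')+\sigma_j(W',W'').\tag{2}$$
Set
$$n_0=\lceil N/\ln N\rceil,\qquad \theta=10(\ln N)^2/N .$$
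Two frames are *close* if $\sigma_{n_0}<\theta$, and *far* otherwise.

### 2.2 Theoretical results

**Theorem 1.** *Fix $\varepsilon>0$. If $\alpha\ge(1+\varepsilon)\ln N$, then w.h.p. no $N$ affine hyperplanes separate the centers.*

**Theorem 2.** *Fix $\varepsilon>0$. If $\alpha\le(1-\varepsilon)\ln N$, then w.h.p. some frame with $N$ rows separates the centers.*

*Remark.* The threshold has a simple heuristic explanation. A fixed frame succeeds with probability about $e^{-\lambda}$. Turning each hyperplane by much more than $1/N$ changes almost every codeword, so there are about $N^{dN}$ effectively independent frames.

**Corollary 1.** *Let $L=\log_2(K^2/d)$ and $\nu=\log_2\frac{K^2}{2dL\ln L}$. For every fixed $\varepsilon>0$, w.h.p.*
$$\lceil\nu-\varepsilon\rceil\le N^*_{K,d}\le\lceil\nu+\varepsilon\rceil .$$

Indeed, $\alpha/\ln N=(1+o(1))2^{\nu-N}$ when $N=\nu+O(1)$, and adding hyperplanes preserves separation.

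### 2.3 Proofs

The first lemma says that a small change to an arrangement cannot remove many collisions. It uses the classical double-sampling argument of Vapnik and Chervonenkis. The families to which we apply it are semialgebraic, so measurability is not an issue.

**Lemma 1.** *Partition $\mathbb R^d$ into finitely many parts of Gaussian measure at most $B/M$. Let $\mathcal D$ be a family of sets of measure at most $\delta$, where $1/\delta\ge3$ is an integer, with at most $G(r)$ traces on any $r$ points. Consider the event that, for some $D\in\mathcal D$, there are $n$ disjoint pairs of centers, each lying in a single part and meeting $D$. Its probability is at most*
$$2\,G(n/\delta)\,(6eB\delta\lambda/n)^n .$$

*Proof.* Let $p$ be the probability that $n$ independent Gaussian points all lie in some $D\in\mathcal D$. Order each pair so that its first point is in $D$. There are at most $K^{2n}/n!$ choices of pairs. Given the first points, the second points fall in the required parts with probability at most $(B/M)^n$. The event therefore has probability at most $(2eB\lambda/n)^np$.

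To bound $p$, extend the sample to $r=n/\delta$ points. If the first $n$ lie in $D$, then by Markov's inequality at most $2n$ of the others do, with probability at least $1/2$. By exchangeability,
$$\frac p2\le G(r)\binom{3n}{n}\Big/\binom rn\le G(r)(3\delta)^n.\qquad\square$$

By Sauer's lemma, $N$ halfspaces label $r\ge d+1$ points in at most $(er/(d+1))^{(d+1)N}$ ways.

*Proof of Theorem 1.* Choose $B$ large and then $\eta\in(0,1)$ small, so that
$$\frac B{B+1}-2\eta\ln\frac{eB}\eta>\frac{1+\varepsilon/2}{1+\varepsilon}.$$
Then choose a constant $\delta$, with $1/\delta$ an integer, such that $(6eB\delta/\eta)^\eta\le e^{-5}$. Put $n=\lceil\eta\lambda\rceil$.

Haussler's theorem [13] states that a class of VC dimension $v$ has a $\zeta$-net of size at most $e(v+1)(2e/\zeta)^v$, for the measure of the symmetric difference under any probability distribution. Apply it to halfspaces, with $v=d+1$ and $\zeta=\delta/N$. We obtain $\exp((1+o(1))dN\ln N)$ reference arrangements. Every arrangement $H$ has a reference whose codewords differ from its own only on a set $D_H$ of measure at most $\delta$.

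Fix a reference. Split each of its cells, of measure $p$ say, into $\lceil pM/B\rceil$ parts of equal measure. This gives at most $M'=M(1+1/B)$ parts, each of measure at most $B/M$. If an arrangement $H$ with this reference separates the centers, then every pair of centers in a common part meets $D_H$. There are two cases.

*Case 1: there are $n$ disjoint such pairs.* Apply Lemma 1 to the sets $D_H$. Since $\ln N\le\alpha\le N$,
$$\ln G(n/\delta)\le(2+o(1))dN\ln N\le3\lambda .$$
This case has probability at most $2e^{-2\lambda}$.

*Case 2: there are not.* Then the centers occupy $K-y$ parts for some $y\le2n$. By Maclaurin's inequality, $k$ independent points lie in distinct parts with probability at most $\exp(-\binom k2/M')$. Choose the $y$ centers that are not the first in their part. Each must fall in an occupied part, so this case has probability at most
$$\sum_{y\le2n}\binom Ky\Big(\frac{KB}M\Big)^ye^{-\binom{K-2n}2/M'}
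\le\Big(\frac{eB\lambda}n\Big)^{2n}\exp\Big(-(1-o(1))\frac{B\lambda}{B+1}\Big).$$
Here we used $n=o(K)$. By the choice of $B$ and $\eta$, this is at most $\exp(-(1+\varepsilon/2)dN\ln N)$.

A union bound over the references completes the proof. $\square$

Theorem 2 is proved by the second moment method, for which we need three lemmas. For an $N\times N$ matrix $Q$ with $\|Q\|\le1$, let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E\,gg'^\top=Q$. Define the doubly stochastic $M\times M$ matrix
$$A(Q)_{cc'}=M\Pr(\operatorname{sign}g=c,\ \operatorname{sign}g'=c').$$
For bounded functions $F,F'$, write
$$\langle F,F'\rangle_Q=\mathbb E\,F(g_1,\dots,g_K)F'(g'_1,\dots,g'_K),$$
where the pairs $(g_k,g_k')$ are independent copies of $(g,g')$.

**Lemma 2.** *(a) If $S=(QQ^\top)^{1/2}$ and $S'=(Q^\top Q)^{1/2}$, then $\langle F,F'\rangle_Q^2\le\langle F,F\rangle_S\langle F',F'\rangle_{S'}$.*

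*(b) If $0\preceq S_1\preceq S_2\preceq I$, then $0\le\langle F,F\rangle_{S_1}\le\langle F,F\rangle_{S_2}$. In particular, $A(S_1)$ is positive semidefinite.*

*Proof.* (a) Take a singular value decomposition $Q=U\Sigma V^\top$. Write $g=U\Sigma^{1/2}h+\xi$ and $g'=V\Sigma^{1/2}h+\xi'$, with $h$ standard and $h,\xi,\xi'$ independent Gaussians. Condition on the $K$ copies of $h$ and apply Cauchy–Schwarz.

(b) Write $g=h_1+h_2+h_3$, with independent summands of covariances $S_1$, $S_2-S_1$ and $I-S_2$. The two quantities are $\mathbb E[\mathbb E(F\mid h_1)^2]$ and $\mathbb E[\mathbb E(F\mid h_1+h_2)^2]$, where we condition on all $K$ copies. Jensen's inequality compares them. $\square$

**Lemma 3.** *Let $W,W'$ be frames, let $Q=WW'^\top$, and let $S,S'$ be as in Lemma 2. All entries of $A(Q)$, $A(S)$ and $A(S')$ are at most $e^{\|Q\|N}/M$. If the frames are far, these entries are also at most $N^{-3}$.*

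*Proof.* By Lemma 2 it suffices to bound the diagonal entries of $A(S)$, the argument for $S'$ being the same. With $s=\|Q\|$,
$$A(S)_{cc}\le A(sI)_{cc}=\Big(\frac12+\frac{\arcsin s}\pi\Big)^N\le\frac{e^{sN}}M .$$

If the frames are far, then $S$ has $n_0$ eigenvalues at most $\sqrt{1-\theta^2}$. Hence $S\preceq I-2\vartheta^2P$, where $\vartheta=\theta/2$ and $P$ is an orthogonal projection of rank $n_0$.

For this larger matrix we can take $g=h+\vartheta P\xi$ and $g'=h-\vartheta P\xi$, with $h\sim\mathcal N(0,I-\vartheta^2P)$ and $\xi$ independent and standard. Both sign vectors equal $c$ exactly when $c_ih_i>\vartheta|(P\xi)_i|$ for all $i$. The density of $h$ is at most $(1-\vartheta^2)^{-n_0/2}=1+o(1)$ times the standard density. The bound on $\bar\Phi$ gives
$$A(S)_{cc}\le(1+o(1))\,\mathbb E\exp\big(-\sqrt{2/\pi}\,\vartheta\|P\xi\|_1\big).$$
The function $\|P\xi\|_1$ is $\sqrt N$-Lipschitz, with mean $\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,n_0$. Since $\vartheta^2N\to0$, Gaussian concentration gives $A(S)_{cc}\le\exp(-\theta n_0/\pi+o(1))\le N^{-3}$. $\square$

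For a doubly stochastic matrix $A$, draw $K$ independent pairs $(c_k,c'_k)$ from the distribution $A/M$. Let $E_k$ be the event that $c_1,\dots,c_k$ are distinct and $c'_1,\dots,c'_k$ are distinct. Put
$$p_0=\prod_{j<K}(1-j/M)=e^{-(1+o(1))\lambda},\qquad R(A)=\Pr(E_K)/p_0^2 .$$

**Lemma 4.** *If $A$ is symmetric, positive semidefinite and doubly stochastic, with entries at most $a$, then*
$$\ln R(A)\le\min\{2Ka,\ 2\lambda(a+2t)\}.$$

*Proof.* For the first bound we follow Han and Niles-Weed [12]. Let $J$ have all entries $1/M$. Then $\Delta=A-J$ is positive semidefinite. With $\pi,\pi'$ independent uniform permutations of the codewords,
$$R(A)=\mathbb E\prod_{k\le K}(1+M\Delta_{\pi(k)\pi'(k)})=\sum_j\binom Kj\rho_j,\qquad \rho_j=\mathbb E\prod_{k\le j}M\Delta_{\pi(k)\pi'(k)} .$$
Each $\rho_j$ is a value of the quadratic form of $(M\Delta)^{\otimes j}$, so $\rho_j\ge0$. Since $\binom Kj\le t^j\binom Mj$,
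$$R(A)\le\sum_j\binom Mjt^j\rho_j=\frac{M^M}{M!}\operatorname{per}(J+t\Delta).$$
By [12], a positive semidefinite doubly stochastic matrix with eigenvalues $1>\mu_2\ge\dots\ge\mu_M$ has permanent at most $\frac{M!}{M^M}\prod_{i\ge2}(1-\mu_i)^{-1}$. For $J+t\Delta$, the $\mu_i$ are at most $t\le1/2$ and sum to at most $tMa=Ka$. This proves the first bound.

For the second, on $E_k$ the next pair avoids all earlier values with conditional probability
$$1-\frac{2k}M+\frac1M\sum_{i,j\le k}A_{c_ic'_j}.$$
In particular $\Pr(E_{k+1})\ge\Pr(E_k)/2$. For $i\ne j$, dropping the constraints on pairs $i$ and $j$ gives
$$\mathbb E[\mathbf 1_{E_k}A_{c_ic_j'}]\le\Pr(E_{k-2})/M\le4\Pr(E_k)/M .$$
Hence $\Pr(E_{k+1}\mid E_k)\le(1-k/M)^2+ka/M+3k^2/M^2$. Divide by $(1-k/M)^2\ge1/2$ and multiply over $k<K$. $\square$

*Proof of Theorem 2.* Let $Z$ be the Haar measure of the set of separating frames. Then $\mathbb EZ=p_0$ and
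$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,R(A(Q)),\qquad Q=WW'^\top,$$
for independent Haar frames $W,W'$. By Chebyshev's inequality, it suffices to show that this ratio is at most $1+o(1)$. Lemma 2(a) gives $R(A(Q))^2\le R(A(S))R(A(S'))$, so Lemmas 3 and 4 apply. Let $s_0=\beta/12$, and split the expectation into three parts.

*(i) $\|Q\|\le s_0$.* By (1), $\ln R\le2te^{s_0N}=o(1)$. This part contributes at most $1+o(1)$.

*(ii) $\|Q\|>s_0$ and the frames are far.* Here $\ln R\le2\lambda(N^{-3}+2t)=o(d)$. For fixed unit vectors $u,v$, the number $u^\top Qv$ is the inner product of independent uniform unit vectors in $\mathbb R^d$. Taking $u$ and $v$ in $\frac14$-nets of size $9^N$ gives
$$\Pr(\|Q\|>s_0)\le81^Ne^{-ds_0^2/8}=e^{-\Omega(d)} .$$
This part contributes $o(1)$.

*(iii) The frames are close.* Here we use the trivial bound $R\le1/p_0$.

The quantity $Y=\prod_j\sigma_j^2$ is the product, over $i$, of the squared distance from the $i$th row of $W'$ to the span of $W$ and the earlier rows of $W'$. Given $W$ and those rows, the $i$th factor has law $\mathrm{Beta}(a_i,N/2)$, with $a_i=(d-N-i+1)/2$.

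Let $p=(d-2N-1)/2$, so that $a_i-p\ge1$. The $(-p)$th moment of the $i$th factor is
$$\frac{\mathrm B(a_i-p,N/2)}{\mathrm B(a_i,N/2)}\le2^d .$$
Indeed, the numerator is at most one, and restricting the integral to $[\frac14,\frac34]$ bounds the denominator below by $4^{-d/2}$. Thus $\mathbb EY^{-p}\le2^{dN}$. Close frames have $Y\le\theta^{2(N-n_0)}$, so
$$\Pr(\text{close})\le2^{dN}\theta^{2p(N-n_0)}=e^{-(1-o(1))dN\ln N}.$$
Since $\lambda\le(1-\varepsilon)dN\ln N$, this part also contributes $o(1)$. $\square$

## 3 Efficiently trained hyperplanes

The frames of Theorem 2 form a fraction of only about $e^{-\lambda}$ of all frames, and the proof does not say how to find one.

**Question 2.** *How many hyperplanes does an efficient training algorithm need?*

### 3.1 Algorithm

The algorithm starts from the first $N$ coordinate hyperplanes. It makes one agent responsible for each pair of classes, and then tilts every hyperplane slightly. It also uses $b$ extra agents, where $b$ is the least integer with $2^b>2/\beta$.

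Split $x_k=(g_k,y_k,z_k)$, with $g_k\in\mathbb R^N$, $y_k\in\mathbb R^{d_1}$ and $d_1=\lfloor d/2\rfloor$. Set $r=1/(4N)$ and $v_0=4\ln N/N$. In this subsection and in the proof of Theorem 3, a pair *collides* if $\operatorname{sign}g_k=\operatorname{sign}g_l$.

**Step 1: requests.** For each pair $k<l$, compute
$$\kappa_{kl}=\min_{i\le N,\ s=\pm1}\max(-sg_{ki},\,sg_{li})=\min_i\ \operatorname{sign}(g_{ki}g_{li})\min(|g_{ki}|,|g_{li}|).$$
If $(i,s)$ is the minimiser, the pair requests that agent $i$ label $k$ with $s$ and $l$ with $-s$.

A pair that does not collide has $\kappa_{kl}<0$, and its requests agree with the present signs. A colliding pair has $\kappa_{kl}>0$, and it asks to reverse exactly one sign, that of its smallest entry.

**Step 2: conflicts.** Discard a colliding pair if $\kappa_{kl}>v_0$, or if another pair requests the opposite of its reversal. The remaining requests are consistent.

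**Step 3: local training.** Agent $i$ finds $u_i\in\mathbb R^{d_1}$ with $\|u_i\|\le r$, such that $|u_i^\top y_k|\le1$ for all $k$, and
$$s\,(g_{ki}+u_i^\top y_k)\ge r\quad\text{whenever it is asked to label $k$ with $s$.}$$

**Step 4: orthogonalisation.** Let $U$ have rows $u_i$. The first $N$ normals are the rows of $(I+UU^\top)^{-1/2}\,(I\ \ U\ \ 0)$.

**Step 5: repair.** Give the classes in discarded pairs labels in $\{\pm1\}^b$ that are distinct among classes with the same $\operatorname{sign}g_k$. Split the $z$-coordinates into $b$ nearly equal blocks. Solve a linear system to find a unit normal, supported on block $j$, that realises the $j$th bit of these labels.

If a step fails, output the coordinate frame. The algorithm consists of $O(K^2N)$ elementary operations, $N$ convex quadratic programs and some linear algebra, so it runs in polynomial time.

### 3.2 Theoretical results

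**Theorem 3.** *There is an absolute constant $c>0$ such that, if $\alpha\le c$, the algorithm w.h.p. outputs a frame with $N+b$ rows that separates the centers. Any two of its possible outputs are close.*

*Remark.* By Corollary 1, the algorithm can be run with $N^*_{K,d}+\log_2\ln\ln K+O_\beta(1)$ hyperplanes.

Let $X=(x_1,\dots,x_K)$, and obtain $X'$ by resampling each center independently with probability $1/d$. An algorithm here is any measurable map $\mathcal A$ from such lists to frames with $N$ rows. It is *stable* if $\mathcal A(X)$ and $\mathcal A(X')$ are close w.h.p.

Closeness allows about $N/\ln N$ hyperplanes to be replaced arbitrarily. The algorithm of Theorem 3 is stable. So is any algorithm with $\mathbb E\|\mathcal A(X)-\mathcal A(X')\|_F^2=O(1/N)$, because far frames have $\|W-W'\|_F^2\ge n_0\theta^2\gg1/N$.

**Theorem 4.** *Suppose that $d\ge\ln^2K$ and $\alpha\ge100\ln\ln N$. For every algorithm $\mathcal A$,*
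$$\Pr\big(\mathcal A(X)\text{ separates }X,\ \mathcal A(X')\text{ separates }X',\text{ and the outputs are close}\big)\le e^{-N/\ln\ln N}.$$
*In particular, every stable algorithm fails w.h.p.*

*Remark.* A stable algorithm therefore needs at least $N^*_{K,d}+(1-o(1))\log_2\ln\ln K$ hyperplanes, which matches Theorem 3 to first order in the excess. Randomised algorithms are covered by conditioning on a seed shared between the two runs.

### 3.3 Proofs

**Lemma 5.** *Let $\mathcal C\subset\mathbb R^K$ be nonempty, compact and convex, and let $Y$ be a $K\times d_1$ standard Gaussian matrix. Suppose that $\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le d_1/4$ for a standard Gaussian vector $\xi$. Then, with probability $1-e^{-\Omega(d_1)}$, some $u$ with $\|u\|\le1$ has $Yu\in\mathcal C$.*

*Proof.* Put $\psi(\mu)=\min_{v\in\mathcal C}\mu^\top v$. If there is no such $u$, the separation theorem gives a unit vector $\mu$ with $\|Y^\top\mu\|<\psi(\mu)$. For continuous $\psi$, Gordon's inequality [5] states that
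$$\Pr\Big(\min_{\|\mu\|=1}\big(\|Y^\top\mu\|-\psi(\mu)\big)<0\Big)\le2\Pr\Big(\min_{\|\mu\|=1}\big(\|h\|+\xi^\top\mu-\psi(\mu)\big)\le0\Big),$$
where $h\in\mathbb R^{d_1}$ is an independent standard Gaussian vector. Since $\psi(\mu)-\xi^\top\mu\le\operatorname{dist}(\xi,\mathcal C)$, the right side is at most $2\Pr(\|h\|\le\operatorname{dist}(\xi,\mathcal C))$. Both quantities in this last event are $1$-Lipschitz, and Gaussian concentration finishes the proof. $\square$

*Proof of Theorem 3.* Let $F(v)=\Pr(\kappa_{12}>v\mid g_1)$. We claim that, for $v\ge0$,
$$F(v)\le\frac{e^{-vN/2}}M,\qquad \big(\mathbb EF(-v)^2\big)^{1/2}\le\frac{e^{2vN}}M .\tag{3}$$
The first bound holds because $F(v)\le\bar\Phi(v)^N$. For the second, let $p=\Pr(|g_{11}|<v)\le0.8v$. Coordinate $i$ contributes a factor $1$ to $F(-v)$ if $|g_{1i}|<v$, and a factor $(1+p)/2$ otherwise. Hence
$$\mathbb EF(-v)^2=\big(p+(1-p)(1+p)^2/4\big)^N\le M^{-2}(1+5p)^N,$$
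which proves (3).

*Few pairs are discarded.* By (3), the expected number of pairs with $\kappa_{kl}>v_0$ is at most $\lambda/N^2=o(d)$. Suppose instead that $\{k,l\}$ asks to reverse an entry $g_{ki}$ with $|g_{ki}|\le v_0$, and that $\{k,l'\}$ requests the opposite. Then $\kappa_{kl'}\ge-v_0$. The expected number of such triples is at most
$$K^3\,\mathbb E[F(0)F(-v_0)]\le2\lambda tN^8=o(d).$$
So w.h.p. only $o(d)$ pairs are discarded.

*Step 5 succeeds.* The probability that more than $2^b$ classes share a sign vector is at most $Kt^{2^b}\to0$. Hence the labels exist w.h.p. The $z_k$ are independent of the $g_k$, so the $o(d)$ vectors involved are almost surely linearly independent in each block. The extra normals therefore exist. They separate every discarded pair, and they are orthogonal to each other and to the first $N$ normals.

*Step 3 succeeds.* Let $\phi(v)=\mathbb E(\xi+1+v/r)_+^2$, with $\xi\sim\mathcal N(0,1)$, and put
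$$\Gamma_i=2\sum_{k<l}\phi(\kappa_{kl})\,\mathbf 1\{\text{the pair chooses agent }i\}.$$
For $j=1,2$ we have $\mathbb E[\phi(\kappa_{12})^j\mid g_1]=\int(\phi^j)'(v)F(v)\,dv$. As a function of $Nv$, the function $\phi$ has Gaussian decay at $-\infty$ and polynomial growth at $+\infty$, and so does its derivative. By (3) and Minkowski's inequality, both conditional expectations have $L^2$ norm $O(1/M)$.

Symmetry among the agents and the variance formula for U-statistics now give
$$\mathbb E\Gamma_i=O(\lambda/N)=O(\alpha d),\qquad \operatorname{Var}\Gamma_i=O(\alpha d+K^3/M^2)=O(d),$$
with absolute constants. If $c$ is small, Chebyshev's inequality shows that all $\Gamma_i$ are at most $d_1/5$, with probability $1-O(N/d)$.

Condition on the $g_k$, and suppose that this event holds. The constraints of agent $i$ say that $(u_i^\top y_k/r)_{k\le K}$ lies in a product $\mathcal C$ of intervals. These intervals are nonempty because $r+v_0\le1$. A label $s$ for class $k$, requested by the pair $\{k,l\}$, satisfies $-sg_{ki}\le\kappa_{kl}$. Therefore, for a standard Gaussian vector $\xi\in\mathbb R^K$,
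$$\mathbb E\operatorname{dist}(\xi,\mathcal C)^2\le\Gamma_i+K\,\mathbb E(|\xi_1|-4N)_+^2\le d_1/4 .$$
Lemma 5 and a union bound show that w.h.p. all $N$ programs are feasible.

*Step 4 preserves the requested labels.* Each row of $UU^\top$ has norm at most $r^2\sqrt N$. Since $|(1+x)^{-1/2}-1|\le x/2$ for $x\ge0$, each row of $(I+UU^\top)^{-1/2}-I$ has norm at most $r^2\sqrt N/2$.

W.h.p. $\|g_k\|\le3\sqrt N$ for all $k$, and so $\|g_k+Uy_k\|\le4\sqrt N$. Step 4 thus changes each coordinate of $g_k+Uy_k$ by at most $2r^2N<r$. Every pair that was not discarded is therefore separated by its agent.

Finally, the first $N$ rows of any output are within $1/N$ of the corresponding coordinate vectors. Two outputs differ by a matrix of rank at most $b$ plus a matrix of Frobenius norm at most $2/\sqrt N$. All but $b+N/(2\ln N)$ of the sines of their principal angles are therefore $O(\sqrt{\ln N}/N)$, so they are close. $\square$

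*Proof of Theorem 4.* Let $\mathcal E$ be the event in the statement, and set
$$m=\lceil\ln N\rceil,\qquad T_0=\lceil2d\ln\ln N\rceil,\qquad T=2mT_0 .$$

*Step 1: a long path.* Repeat the resampling to obtain a stationary chain $X^0,\dots,X^T$. Call the chain *good* if $\mathcal A$ separates every $X^\tau$ and consecutive outputs are close.

The operator $(\mathcal Kf)(X)=\mathbb E[f(X')\mathbf 1_{\mathcal E}\mid X]$ is self-adjoint, and $T$ is even. Jensen's inequality for its spectral measure gives, as in [11],
$$\Pr(\text{good})=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T=\Pr(\mathcal E)^T .$$
Since $T\le5d\ln N\ln\ln N$, it suffices to prove that
$$\Pr(\text{good})\le e^{-50dN\ln N}.\tag{4}$$

*Step 2: rounding.* Let $\rho=1/(N\ln N)$, and let $\mathcal V$ be a maximal $\rho$-separated set of frames in operator norm. By a volume bound, $|\mathcal V|\le(3/\rho)^{dN}$. Round each output $\mathcal A(X^\tau)$ to some $V^\tau\in\mathcal V$ within distance $\rho$.

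Call a point $x$ *robust* for $V$ if every coordinate of $Vx$ has absolute value at least $1/(10N)$. A Gaussian point is robust with probability $q\ge0.92$, independently of its codeword. If rounding changes the codeword of a point that is robust for $V^\tau$, then that point lies in
$$D=\bigcup_{i\le N}\{x:|u_i^\top x|\ge1/(10N)\},$$
where the $u_i$ are the rounding errors of the rows, and $\|u_i\|\le\rho$. Every set of this form has measure at most $2Ne^{-(\ln N)^2/200}\le N^{-10}$, and is a union of $2N$ halfspaces.

Apply Lemma 1 to these sets and to the orthants of a fixed $V\in\mathcal V$, with $B=1$, $\delta=N^{-10}$ and $n=10dN$. The resulting bound is
$$2e^{(22+o(1))dN\ln N}(2N^{-9})^{10dN}.$$
Sum this over $V$ and $\tau$. Outside an event of probability $e^{-60dN\ln N}$, a good chain has the following property at every time $\tau$:

> (∗) Under $V^\tau$, there are fewer than $10dN$ disjoint colliding pairs of robust centers of $X^\tau$.

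*Step 3: ladders.* A *ladder* is a list $(\tau_j,V_j)_{j\le m}$, with $V_j\in\mathcal V$, $\tau_1=0$ and $0<\tau_{j+1}-\tau_j\le T_0$, that satisfies two conditions:

- (L1) For $i<j$, either $\tau_j-\tau_i\ge T_0$ or $V_i$ and $V_j$ are far.
- (L2) For each $j\ge2$, some $i<j$ has $\sigma_{2n_0}(V_j,V_i)\le3\theta$.

A good chain contains a ladder with $V_j=V^{\tau_j}$. To see this, let $\tau_j$ be the first time after $\tau_{j-1}$ at which (L1) holds for all $i<j$. This happens within $T_0$ steps. By minimality, $V^{\tau_j-1}$ is close to some earlier $V_i$. Two successive outputs are close, and rounding moves each by at most $\rho$. So (2) gives $\sigma_{2n_0}(V_j,V_i)\le2\theta+2\rho$, which proves (L2).

We now count ladders. Given $V_i$, any $V_j$ satisfying (L2) can be written as
$$V_j=H_1V_i+H_2H_3+H_4 .$$
Here $H_1,H_2,H_3$ have norm at most one and sizes $N\times N$, $N\times2n_0$ and $2n_0\times d$, while $\|H_4\|\le3\theta$. Approximating each $H_k$ to within $\rho/10$ determines $V_j$ to within $0.4\rho$, and hence determines it in $\mathcal V$. The number of choices is at most
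$$(30/\rho)^{N^2+2n_0(N+d)}(1+60\theta/\rho)^{dN}\le e^{4dN\ln\ln N},$$
where we used $d\ge N\ln N$. Since $\ln|\mathcal V|\le(1+o(1))mdN$, there are at most $e^{5mdN\ln\ln N}$ ladders.

*Step 4: a fixed ladder is unlikely.* Fix a ladder. The trajectories $(x_k^{\tau_1},\dots,x_k^{\tau_m})$ of the classes are i.i.d., with a common law $\mu$. Let $c_k^j=\operatorname{sign}(V_jx_k^{\tau_j})$.

For $i<j$, the pair $(c_k^i,c_k^j)$ has law
$$\big(wA(V_iV_j^\top)+(1-w)J\big)/M,\qquad w=(1-1/d)^{\tau_j-\tau_i}.$$
By (L1) and Lemma 3, each of its atoms has mass at most $(\ln^{-2}N+1/M)/M$.

Call the first $\lfloor K/2\rfloor$ classes *targets*, and reveal their trajectories. Let $U_j$ be the set of trajectories whose $j$th point is robust for $V_j$ and shares its codeword with a robust target at time $\tau_j$. The expected number of distinct codewords of robust targets is $(1-o(1))qK/2$, so
$$M\,\mathbb E\mu(U_j)\ge0.42K .$$
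A trajectory in $U_i\cap U_j$ matches some target $k$ at time $\tau_i$ and some target $l$ at time $\tau_j$. Treating $k=l$ and $k\ne l$ separately gives
$$M\,\mathbb E\mu(U_i\cap U_j)\le K(\ln^{-2}N+1/M+t).$$
By inclusion–exclusion, $f=M\mu(\bigcup_jU_j)$ has mean at least $0.4mK$. Changing one target changes $f$ by at most $m$. McDiarmid's inequality gives $f\ge0.3mK$, except with probability $e^{-0.04K}$.

Given such targets, the number of other classes whose trajectory lies in $\bigcup_jU_j$ is binomial, with mean at least $0.3m\lambda$.

On the other hand, an orthant containing a robust target and $h$ other robust centers contains at least $h/2$ disjoint robust colliding pairs. So if (∗) holds for every $(\tau_j,V_j)$, the binomial variable is at most $20mdN\le0.1m\lambda$. By Chernoff's bound, and since $m\lambda=o(K)$, the probability that (∗) holds along the whole ladder is at most $2e^{-m\lambda/15}$.

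Finally, $\lambda\ge100dN\ln\ln N$, so the union bound over ladders is at most $e^{-mdN\ln\ln N}$. Together with Step 2, this proves (4).

For the last assertion, note that the resampling operator is positive semidefinite. An algorithm that succeeds with probability $p$ therefore succeeds on both $X$ and $X'$ with probability at least $p^2$. If it is stable, then $p^2\le\Pr(\mathcal E)+o(1)\to0$. $\square$

## 4 Concluding remarks

For $\log K\ll d\le K^{1-\beta}$, optimal training saves about $\log_2(dN\ln N)$ agents relative to $2\log_2K$. Local convex training saves $\log_2(dN)-O(1)$ of them. For $d\ge\ln^2K$, almost all of the remaining saving is beyond stable algorithms with orthogonal outputs.

Some questions remain open. Theorem 4 is a barrier for a class of algorithms, and it does not prove hardness for all polynomial-time algorithms. It also assumes orthogonal outputs, although Theorems 2 and 3 are both attained by such outputs. Finally, Theorems 3 and 4 leave a factor of order $\ln\ln N$ between their values of $\alpha$. We expect the threshold for stable algorithms to be a constant.

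## References

[1] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

[2] S. Har-Peled and M. Jones. On separating points by lines. *Discrete Comput. Geom.* 63, 2020. arXiv:1706.02004.

[3] A. A. Melkman, S. Guo, W.-K. Ching, P. Liu and T. Akutsu. On the compressive power of Boolean threshold autoencoders. arXiv:2004.09735, 2020.

[4] E. L. Allwein, R. E. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. *J. Mach. Learn. Res.* 1, 2000.

[5] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988. For the form used here, see C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, COLT 2015.

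[6] M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

[7] D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.* 45, 2017.

[8] D. Gamarnik, E. C. Kızıldağ, W. Perkins and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. arXiv:2203.15667, 2022.

[9] A. S. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.* 4, 2022.

[10] G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS 2021.

[11] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. *Ann. Statist.* 54(3), 2026. For the reduction to $J+t\Delta$, see also their arXiv:2607.23836, Section 2.5.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
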